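\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\FF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\br}{\operatorname{br}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\mathrm{poly}}

\title{Convergent Orders of Play in Random Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under clockwork best-response dynamics, players revise their strategies in a fixed cyclic order. If the order is prescribed, almost no large game converges from every starting profile. We ask whether a game converges under \emph{some} order. For $n$-player, $m$-strategy games with i.i.d.\ continuous payoffs, we determine the frequency of such games as $n\to\infty$, uniformly in $m$. There is a sharp threshold at $m_*=\frac ne+\frac{3}{2e}\log n$. Almost every game with a pure Nash equilibrium has a convergent order if $m-m_*\to-\infty$, and almost none has one if $m-m_*\to+\infty$. In between, the number of convergent orders is asymptotically Poisson given the number of equilibria. Below the threshold the order also selects the outcome: in almost every game, each pure equilibrium attracts almost all starting profiles under some convergent order.
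\end{abstract}

\noindent\emph{Keywords:} pure Nash equilibrium, best-response dynamics, random games, order of play

\noindent\emph{MSC:} 91A10, 91A06, 60C05

\section{Introduction}

A \emph{pure strategy Nash equilibrium} (PSNE) of a normal-form game is a profile of pure strategies from which no single player gains by deviating. A simple way to look for one is to let the players best-respond one after another, repeating the same order in every round. We call an order \emph{convergent} for a game if this clockwork dynamic reaches a PSNE from every starting profile.

Convergence depends on both the game and the order. We therefore distinguish three kinds of games:
\begin{itemize}
\item games for which the order $1,2,\dots,n$ is convergent;
\item games for which that order fails but another one is convergent;
\item games for which every order fails.
\end{itemize}
We call games of the first two kinds \emph{orderable}. In an orderable game, a designer who knows the game can guarantee equilibrium by fixing the turns once. The designer does not have to alter payoffs, randomize, observe play or know where play starts.

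Large games of the first kind are known to be rare. We will compare the frequencies of the other two kinds in games with many players, and ask how far the choice of order decides which equilibrium is played.

\subsection{Related Work}

In games with i.i.d.\ continuous payoffs, the number of PSNEs is asymptotically Poisson(1); see Rinott and Scarsini \cite{RS}. Wiese and Heinrich \cite{WH} represented the clockwork dynamic by an $n$-partite graph. They applied the matrix-tree theorem to find the exact frequency of games that have a unique PSNE and converge under a prescribed order. Heinrich et al.\ \cite{H} showed that, for a prescribed order, even convergence from a single starting profile has vanishing probability.

Positive results concern other ways of choosing the mover. Amiet et al.\ \cite{ACSZ} studied randomly chosen movers in two-strategy games. Johnston et al.\ \cite{J1,J2} proved that as $n\to\infty$, uniformly in $m$, almost every game with a PSNE has a best-response path from every non-equilibrium profile to every PSNE. The movers along these paths may depend on the starting profile and need not follow a cyclic order. Rules for choosing movers were classified by Apt and Simon \cite{AS}, and their effect on the equilibrium reached in congestion games was studied by Feldman et al.\ \cite{FST}. We know of no earlier estimate of the frequency of orderable games with many players.

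The closest mathematical precedent comes from automata theory. Chapuy and Perarnau \cite{CP} showed that, in a random automaton, some short word acts with high probability as a map with a single periodic point, although any given word is unlikely to do so. The idea of counting such rare successes by moments is theirs. Their proof uses a variant of Joyal's bijection. We instead use a characteristic polynomial, whose low-order coefficients we treat through Poisson cycle counts, as Coste \cite{C} did for sparse random matrices following Bordenave et al.\ \cite{BCG}.

\subsection{Our Contribution}

We determine the frequency of orderable games as $n\to\infty$, uniformly in $m$. Among games with a PSNE, it falls from one to zero in a window of constant width around $m_*=\frac ne+\frac3{2e}\log n$. Below this window, and in particular for every fixed $m$, the failure of clockwork dynamics found in \cite{WH,H} can almost always be repaired by renumbering the players, provided a PSNE exists. Above it, the best-response paths of \cite{J2} still exist, but no clockwork order converges. We also find the limit law of the number of convergent orders, and show that below the window every PSNE can be selected by a suitable order.

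These results follow from an estimate of the probability that several orders are convergent at once. Each of these events is exponentially rare and depends on the same best responses throughout the game. We separate them by averaging over the best responses that one order uses and the others never use.

\section{Methods}

\subsection{Notation}

There are $n$ players, each with $m\ge2$ strategies labelled by $\mathbb Z_m$. The number of profiles is $M=m^n$, and distances between profiles are Hamming distances. All payoffs are i.i.d.\ from a continuous distribution, and ``frequency'' means probability in this ensemble. Limits are taken as $n\to\infty$, with $m$ allowed to depend on $n$. Logarithms are natural.

Rotating an order does not affect whether it is convergent. An \emph{order} will therefore be a listing of the players that begins with player $1$, so there are $(n-1)!$ orders. Let $F_\sigma(x)$ be the profile obtained from $x$ by one round of best responses in the order $\sigma$. The fixed points of $F_\sigma$ are the PSNEs, and $\sigma$ is convergent exactly when $F_\sigma$ has no other cycle. We write $K$ for the number of PSNEs and $X$ for the number of convergent orders, and put
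\[
\lambda=\frac{n!\,(m-1)}{m^n}.
\]

\subsection{Orders as Graphs}

An \emph{$i$-node} is a choice of strategies by all players other than $i$. We identify it with the set of the $m$ profiles that extend this choice. Almost surely, each $i$-node $u$ contains a unique profile $\br(u)$ at which $i$ best-responds. The profiles $\br(u)$ are independent, and each is uniform on its node.

An order $\sigma$ defines an $n$-partite graph as in \cite{WH}: if $j$ moves directly after $i$, then the $i$-node $u$ points to the $j$-node containing $\br(u)$. In the \emph{full} graph, $u$ points to all $m$ of the $j$-nodes that meet it. The graphs of different orders have the same nodes and are built from the same variables $\br(u)$.

A set $R$ of profiles is \emph{spread} if its elements are at mutual distance at least $n/4$. Let $V_R$ be the set of nodes that meet $R$. We write $\PP_R$ and $\EE_R$ for probability and expectation given that all profiles in $R$ are PSNEs. This conditioning fixes $\br$ on $V_R$ and leaves the other nodes independent and uniform.

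\section{Results}

\subsection{The frequency of orderable games}

\begin{theorem}\label{t:freq}
As $n\to\infty$, uniformly in $m\ge2$, the frequency of orderable games is
\[
\PP(X\ge1)=1-\exp\!\big(e^{-e\lambda}-1\big)+o(1).
\]
In particular, with $m_*=\frac ne+\frac3{2e}\log n$,
\[
\PP(X\ge1\mid K\ge1)\longrightarrow
\begin{cases}1&\text{if }m-m_*\to-\infty,\\ 0&\text{if }m-m_*\to+\infty.\end{cases}
\]
\end{theorem}

Inside the window, $m-m_*\to c$ corresponds to $e\lambda\to\sqrt{2\pi}\,e^{-ec}$. The theorem is a consequence of the limit law of $X$.

\begin{theorem}\label{t:law}
Fix $k\ge1$, condition on $K=k$, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] If $\lambda\to\lambda_0<\infty$, then $X$ converges in distribution to $\mathrm{Poisson}(ek\lambda_0)$.
\item[(b)] If $\lambda\to\infty$, then $X/(ek\lambda)\to1$ in probability.
\end{enumerate}
\end{theorem}

\subsection{Equilibrium selection and duration}

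\begin{theorem}\label{t:select}
Fix $0<\varepsilon<1/2$, and let $n\to\infty$ with $m-m_*\to-\infty$. With probability tending to one, the following holds for every PSNE $x$ of the game. The number of convergent orders under which at least $(1-\varepsilon)m^n$ starting profiles lead to $x$ lies between $(1-\varepsilon)e\lambda$ and $(1+\varepsilon)e\lambda$. In particular, such an order exists.
\end{theorem}

A birthday argument adds a bound on the time that convergent orders take.

\begin{proposition}\label{p:time}
With probability tending to one as $n\to\infty$, every convergent order reaches a PSNE from every start within $1+\lceil2\sqrt{nm^{n-1}\log(nm)}\,\rceil$ rounds. If instead the start and the sequence of movers are chosen independently of the game, then best responses reach a PSNE within $t\ge1$ moves with probability at most $t/m^{n-1}$.
\end{proposition}

Below the threshold, a well-chosen clockwork order thus needs at most $M^{1/2+o(1)}$ moves, whereas randomly chosen movers need at least $M^{1-o(1)}$.

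\subsection{Several orders at once}

Put $w=\lceil n^{1/5}\rceil$. A \emph{$\sigma$-interval} is a set of players who are cyclically consecutive in $\sigma$. Two orders are \emph{separated} if $|I\setminus J|\ge w/4$ whenever $I$ is an interval of $w$ players in one of them and $J$ is an interval of $\lceil n/2\rceil$ players in the other.

Let $\emptyset\ne S\subseteq R$. If every orbit of $F_\sigma$ ends in $R$, let $Y_\sigma$ be the fraction of profiles whose orbit ends in $S$. Otherwise let $Y_\sigma=0$.

\begin{theorem}\label{t:joint}
Fix $r,k\ge1$. Let $R$ be a spread set of $k$ profiles, let $\emptyset\ne S\subseteq R$, and let $\sigma_1,\dots,\sigma_r$ be distinct orders. Put $\nu=|S|\,n(m-1)$.
\begin{enumerate}
\item[(a)] There is $C=C(r,k)$ such that, for all large $n$ and all $m\ge2$,
\[
\EE_R\big[Y_{\sigma_1}\cdots Y_{\sigma_r}\big]\le (nm)^C M^{-r}.
\]
\item[(b)] If $m\le n$ and the orders are pairwise separated, then, uniformly in these choices,
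\[
\EE_R\big[Y_{\sigma_1}\cdots Y_{\sigma_r}\big]=(1+o(1))\,e^{r-1}\Big(\frac{\nu}{M}\Big)^r.
\]
\end{enumerate}
\end{theorem}

The factor $e^{r-1}$ appears because all $r$ orders need the same event, of probability about $1/e$, that there is no PSNE outside $R$. For $r=k=1$ we obtain $n(m-1)/m^n$, in agreement with the exact formula of \cite{WH}.

\section{Conclusion}

In random games with many players and fewer than about $n/e$ strategies each, the existence of a PSNE is almost always enough for some clockwork order to converge from every start. The order can also be chosen to send almost all starts to a given PSNE. With more strategies, the $(n-1)!$ orders are too few.

The convergent order depends on the game, and our proof gives no efficient way to find it. It would be interesting to know how many best responses a designer must inspect to do so, and how the threshold moves when payoffs are correlated.

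\section{Proofs}

We first deduce the other results from Theorem \ref{t:joint}, which is proved independently of them in Sections \ref{s:poly}--\ref{s:short}.

Throughout, $n$ is large. Constants may depend on $r$, $k$ and other fixed parameters, but not on $n$, $m$, $R$, $S$ or the orders. We write $\poly$ for a quantity that is at most $(nm)^C$. A nonnegative random variable is \emph{tame} if each of its fixed moments under $\PP_R$ is at most $\poly$. The norms $\|\cdot\|_s$ of random variables refer to $\PP_R$. A quantity is \emph{negligible} if it is $O(n^{-\alpha})$ for every fixed $\alpha$.

A \emph{$\sigma$-play} is any sequence $x_0,x_1,\dots$ of profiles, read as the start and the ends of successive rounds. Its moves need not be best responses. Listing the coordinates of $x_0,x_1,\dots$ in the order $\sigma$ gives a word. Each move appends one \emph{letter}, and the node at which the move is made consists of the preceding $n-1$ letters.

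In a \emph{free play} all letters are independent and uniform. This is the random walk on the full graph. Nodes of one player in different rounds use disjoint sets of letters, so they are independent and uniform. Hence
\begin{equation}\label{e:revisit}
\PP(\text{a free play revisits a node within $t$ rounds})\le nt^2m/M .
\end{equation}
Under $\PP$, the best-response dynamic from a uniform start is distributed as a free play until it first revisits a node.

\subsection{Counting convergent orders}

\begin{proof}[Proof of Theorems \ref{t:freq} and \ref{t:law}]
A profile is a PSNE with probability $1/M$. These events are independent for profiles no two of which share a node, and two profiles on one node cannot both be PSNEs. So all factorial moments of $K$ under $\PP$, and of $K-k$ under $\PP_R$, tend to $1$. Both variables are therefore asymptotically Poisson(1). The expected number of pairs of PSNEs at distance less than $n/4$ is at most $\PP(\mathrm{Bin}(n,1/2)<n/4)=o(1)$. It thus suffices to prove Theorem \ref{t:law} under $\PP'_R=\PP_R(\,\cdot\mid K=k)$, uniformly over spread sets $R$ of size $k$.

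Take $S=R$. Under $\PP_R$ each $Y_\sigma$ is then an indicator, and $\sum_\sigma Y_\sigma=X\one_{\{K=k\}}$. If $m>n$, then $\lambda\to0$, and Theorem \ref{t:joint}(a) gives
\[
\EE'_RX\le 3\,n!\,(nm)^Cm^{-n}\le 3\,n!\,n^{2C-n}\to0 .
\]

Let $m\le n$. By Hoeffding's inequality for sampling without replacement, two random orders fail to be separated with probability at most $2n^2e^{-cw}$ for some $c>0$, which is negligible. We sum Theorem \ref{t:joint} over $r$-tuples of distinct orders, using (b) for pairwise separated tuples and (a) for the rest. Dividing by $\PP_R(K=k)\to1/e$ gives
\begin{equation}\label{e:moments}
\EE'_R\sum_{\sigma_1,\dots,\sigma_r\text{ distinct}}Y_{\sigma_1}\cdots Y_{\sigma_r}=(1+o(1))\,(e|S|\lambda)^r .
\end{equation}
This holds for any nonempty $S\subseteq R$, since $Y_\sigma$ vanishes unless $K=k$. For $S=R$ the left side is the $r$th factorial moment of $X$. The method of moments gives Theorem \ref{t:law}(a), and Chebyshev's inequality gives (b).

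For Theorem \ref{t:freq}, pass to a subsequence along which $\lambda\to\lambda_0\in[0,\infty]$. As $X=0$ when $K=0$,
\[
\PP(X=0)\to e^{-1}+\sum_{k\ge1}\frac{e^{-1}}{k!}e^{-ek\lambda_0}=\exp\!\big(e^{-e\lambda_0}-1\big).
\]
Finally, $\lambda$ decreases in $m$, and Stirling's formula gives $e\lambda=(1+o(1))\sqrt{2\pi}\,e^{-e(m-m_*)}$ when $m-m_*$ is bounded. Thus $\lambda\to\infty$ if $m-m_*\to-\infty$, and $\lambda\to0$ if $m-m_*\to+\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:select}]
Here $\lambda\to\infty$ and $m\le n$. As above, we may fix $k$ and work under $\PP'_R$. Take $S=\{x\}$. By \eqref{e:moments} with $r=1,2$ and by $Y_\sigma^2\le Y_\sigma$, we have $\sum_\sigma Y_\sigma/(e\lambda)\to1$ in probability. For $y\in[0,1]$,
\[
|y-\one_{\{y\ge1-\varepsilon\}}|\le y(1-y)/\varepsilon .
\]
So it suffices to show that $\EE_R[Y_\sigma(1-Y_\sigma)]=o(nm/M)$. Let $\mathcal C$ be the event that all orbits of $F_\sigma$ end in $R$. Theorem \ref{t:joint}(b) gives $\PP_R(\mathcal C)\sim kn(m-1)/M$. It remains to show that, given $\mathcal C$, two independent uniform starts lead to the same PSNE with probability $1-o(1)$.

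Given $\mathcal C$, the best responses form a uniform spanning forest of the full graph, directed towards $V_R$. By Wilson's theorem \cite{W}, the branches from the two starts can be generated as follows. The first is the loop erasure of a free play stopped on $V_R$. The second is the loop erasure of an independent free play stopped on $V_R$ or on the first branch.

The number $Z$ of starts that reach $R$ within $n^6$ rounds is tame, by Lemma \ref{l:size} below with $S=R$. By Cauchy--Schwarz, the first start is one of them with conditional probability at most $\|Z\|_2/(M\sqrt{\PP_R(\mathcal C)})=o(1)$. Otherwise the first branch contains at least $n^6$ distinct $1$-nodes. In its first $\lceil m^{n-1}/n^3\rceil$ rounds, the second play then misses this branch with probability at most $e^{-n^3}$, and meets $V_R$ with probability $O(n^{-2})$. So the two branches merge with probability $1-o(1)$.
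\end{proof}

\begin{proof}[Proof of Proposition \ref{p:time}]
For a given order and start, the probability of no revisit in $t$ rounds is at most the probability that $t$ independent uniform $1$-nodes are distinct. This is at most $\exp(-t(t-1)/(2m^{n-1}))$, which is at most $(nm)^{-2n}$ for the stated number of rounds. There are at most $(nm)^n$ choices of order and start. Under a convergent order, a revisited node lies on the cycle of a PSNE. This proves the first claim.

For the second, fix a profile $x$. Whether the dynamic visits a node containing $x$ within $t$ moves is determined by the nodes that do not contain $x$. It is therefore independent of whether $x$ is a PSNE. The visited nodes contain at most $tm$ profiles, so summing over $x$ gives the bound $tm/M$.
\end{proof}

\subsection{A polynomial that detects convergence}\label{s:poly}

A \emph{probe} is a randomized procedure that is given a starting profile, queries $\br$ at some nodes, and then accepts or rejects. We require it to commute with the translations of $\mathbb Z_m^n$.

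\begin{lemma}\label{l:probe}
Suppose that a probe makes at most $B$ queries and, under $\PP$ with a uniform start, accepts with probability at most $\beta/M$. Let
\[
Z=\sum_x\PP(\text{the probe from $x$ accepts or queries a node of }V_R\mid\text{the game}).
\]
Then $\EE_RZ^s\le\big(\beta+mB(kn+sB)\big)^s$ for every integer $s\ge1$.
\end{lemma}

\begin{proof}
The quantity $M^{-s}\EE_RZ^s$ is the probability that $s$ runs from independent uniform starts each accept or query $V_R$. Before each run, at most $kn+sB$ nodes have been fixed by the conditioning or by earlier runs. Until it queries one of them, the run behaves as under $\PP$. Under $\PP$, translation invariance shows that any given node is queried with probability at most $B/m^{n-1}$. So each run accepts or queries $V_R$ with conditional probability at most $(\beta+mB(kn+sB))/M$.
\end{proof}

Fix an order $\sigma$ and work under $\PP_R$. Let $N_h$ be the number of profiles whose orbit first enters $R$ after exactly $h\ge0$ rounds, and does so in $S$. Define
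\[
N(z)=\sum_hN_hz^h,\qquad D(z)=\prod_{\gamma}(1-z^{|\gamma|}),\qquad \Psi(z)=N(z)D(z)=\sum_\ell g_\ell z^\ell .
\]
Here $\gamma$ runs over the cycles of $F_\sigma$ outside $R$, including fixed points, and $|\gamma|$ is the length in rounds. Then
\begin{equation}\label{e:psi1}
\Psi(1)=MY_\sigma .
\end{equation}
Let $A$ be the $M\times M$ transition matrix of $F_\sigma$ with the rows indexed by $R$ set to zero. Let $A'=A+M^{-1}\one_S\one^{\mathsf T}$. Both matrices are substochastic. We have $D(z)=\det(\Id-zA)$ and $N(z)=\one^{\mathsf T}(\Id-zA)^{-1}\one_S$. The formula for a rank-one perturbation of a determinant gives
\begin{equation}\label{e:det}
z\Psi(z)=M\big(\det(\Id-zA)-\det(\Id-zA')\big).
\end{equation}

\begin{lemma}\label{l:size}
For $\ell\ge1$, let $\kappa_\ell$ count the cycles of $F_\sigma$ outside $R$ of length at most $\ell$, and put $W_\ell=2^{\kappa_\ell}\sum_{h\le\ell}N_h$. Then $|g_j|\le W_\ell$ for $j\le \ell$, and $\|W_\ell\|_s\le(nm\ell)^{C_s}$ for each fixed $s$.
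\end{lemma}

\begin{proof}
The first claim follows by expanding $ND$. To bound the moments of $\sum_{h\le\ell}N_h$, apply Lemma \ref{l:probe} to the probe that follows the dynamic for $\ell+1$ rounds and always rejects.

Two rounds that share a node end at the same profile, while $F_\sigma$ is injective on its periodic points. So a cycle of length $j$ outside $R$ uses $nj$ distinct nodes outside $V_R$, and different cycles use different nodes. There are at most $M^j/j$ possible cycles of length $j$, and a node-disjoint family of total length $d$ occurs with probability $M^{-d}$. Expanding $t^{\kappa_\ell}=(1+(t-1))^{\kappa_\ell}$ over families of cycles, we get for $t\ge1$
\[
\EE_R\,t^{\kappa_\ell}\le\exp\Big((t-1)\sum_{j\le\ell}\frac1j\Big)\le(e\ell)^{t-1}.
\]
Cauchy--Schwarz completes the proof.
\end{proof}

\subsection{Nodes that the other orders never visit}\label{s:hidden}

Let $r\ge2$ and single out one of the $r$ distinct orders. After renumbering the players, it is $\sigma=(1,\dots,n)$. For each of the other orders $\tau$, let $i_\tau\ge2$ be the largest player whose predecessor $j_\tau$ in $\tau$ is not $i_\tau-1$. Then $j_\tau,i_\tau,i_\tau+1,\dots,n$ move consecutively within a round of $\tau$, and $j_\tau<i_\tau-1$.

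For an $n$-node $v$, put $U_n=\{v\}$. Recursively, let $U_{i-1}$ be the set of $(i-1)$-nodes $u$ such that $\br(u)$ lies on a node of $U_i$. We call $v$ \emph{hidden} if
\begin{itemize}
\item $|U_1|+\dots+|U_n|\le2n^2$, and
\item for each $\tau$, there is no $j_\tau$-node $u$ such that $\br(u)$ lies on a node of $U_{i_\tau}$.
\end{itemize}
A round of $\tau$ that visits $v$ must pass from a $j_\tau$-node into $U_{i_\tau}$. So no round of $\tau$, from any start, visits a hidden node. In particular, under $\PP_R$ no node of $V_R$ is hidden.

Being hidden depends only on the nodes of players $1,\dots,n-1$. Let $\FF$ be the sigma-field generated by the values of $\br$ at these nodes and at the $n$-nodes that are not hidden. Then \emph{each $F_\tau$ is $\FF$-measurable. Given $\FF$, the values of $\br$ at hidden nodes are independent and uniform}, under both $\PP$ and $\PP_R$.

We can \emph{test} whether $v$ is hidden with at most $B=2rn^2m$ queries. We reveal $U_{n-1},\dots,U_1$, stopping if the size bound is exceeded, and then query the $j_\tau$-nodes that meet $U_{i_\tau}$. Scanning strategies cyclically from those of the current profile makes the test commute with translations. Every $j$-node queried by the test agrees with $v$ in its first $j-1$ coordinates.

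\begin{lemma}\label{l:one}
Under $\PP$, the $n$-node visited in a round of $\sigma$ from any fixed profile $y$ is hidden with probability at least $\delta=(8n^4)^{-r}$.
\end{lemma}

\begin{proof}
Let the round visit $u_1,\dots,u_n=v$, and condition on its first $n-1$ moves $c_1,\dots,c_{n-1}$. With probability at least $2^{-(r-1)}$ we have $c_{i_\tau-1}\ne y_{i_\tau-1}$ for every $\tau$. Assume this.

For $j<n$, call a $j$-node \emph{open} if its best response is the strategy $c_j$. The nodes $u_j$ are open, and the others are open independently with probability $1/m$. The nodes that could belong to the sets $U_i$ form an $m$-ary tree with root $v$, in which the children of an $i$-node are the $(i-1)$-nodes meeting it. The sets $U_i$ are the levels of the open cluster of $v$ in this tree. Consider three kinds of decreasing events.

(i) $\sum_i|U_i|\le2n^2$. Since $\EE|U_{i-1}|\le\EE|U_i|+1$, Markov's inequality shows that this has probability at least $1/2$.

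(ii) $U_{i_\tau}=\{u_{i_\tau}\}$. Let $\pi_t$ be the probability that a branching process with offspring law $\mathrm{Bin}(m,1/m)$ survives $t$ generations. Then $\pi_0=1$ and
\[
\pi_{t}=1-(1-\pi_{t-1}/m)^m\le\pi_{t-1}-\pi_{t-1}^2/4,
\]
so $\pi_t\le4/(t+4)$. The $m-1$ children of $u_{i_\tau+t}$ other than $u_{i_\tau+t-1}$ contribute nothing to $U_{i_\tau}$ with probability $(1-\pi_{t-1}/m)^{m-1}\ge1-\pi_t$, independently for different $t\ge1$. The event therefore has probability at least $\prod_{t=1}^n\frac t{t+4}\ge n^{-4}$.

(iii) None of the $m$ $j_\tau$-nodes meeting $u_{i_\tau}$ is open. The node $u_{j_\tau}$ is not among them, since it differs from $u_{i_\tau}$ in coordinate $i_\tau-1$. So the probability is $(1-1/m)^m\ge1/4$.

If (i) holds, and (ii) and (iii) hold for every $\tau$, then $v$ is hidden. Decreasing events in a product measure are positively correlated \cite{Ha}. The total probability is thus at least $2^{-(r-1)}\cdot\frac12\cdot(4n^4)^{-(r-1)}\ge\delta$.
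\end{proof}

\begin{lemma}\label{l:many}
There is an integer $q\le\poly$ with the following property. Under $\PP$, from any fixed start, the probability that the first $q$ rounds of $\sigma$ revisit no node and visit fewer than $n$ hidden nodes is at most $1/M$.
\end{lemma}

\begin{proof}
Put $T=n\lceil2\delta^{-1}\log(nM)\rceil$ and $q=T(B+2)$. We reveal the orbit in $T$ stages, stopping for good if it revisits a node. In each stage we follow the orbit until it completes a \emph{fresh} round, meaning one none of whose nodes had been queried before. We then make a \emph{trial}: we play one more round and test its $n$-node. The trial succeeds if that node is hidden.

If there is no revisit, each round that is not fresh uses a node queried by a test, and each such node is used at most once. So all $T$ stages end within $q$ rounds. We claim that, given the past, a stage is completed with an unsuccessful trial with probability at most $1-\delta/2$.

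Suppose the fresh round leads from $y'$ to $y$. Couple the trial with a trial from $y$ in an independent game, so that they agree until a previously revealed node is queried. The independent trial succeeds with probability at least $\delta$, by Lemma \ref{l:one}. It remains to bound the probability that it queries a revealed node.

There are at most $q$ choices for the index of the fresh round. Given everything before a round, the probability that it is fresh and ends at a specified $y$ is at most $1/M$. At the cost of a factor $q$, we may therefore treat $y$ as uniform and independent of that history. The independent trial queries the set $y+\mathcal Q$, where $\mathcal Q$ is independent of $y$ and has at most $B+n$ nodes. There are three cases.
\begin{itemize}
\item It queries a node revealed before the fresh round. This has probability at most $\poly/M$.
\item It queries the $j$-node of the fresh round for some $j\le n/2$. That node has coordinates $(y_{<j},y'_{>j})$, so its translate by $-y$ has at least $n/2$ uniform coordinates. The probability is at most $n(B+n)m^{-n/2}$.
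\item It queries the $j$-node of the fresh round for some $j>n/2$. The first $j-1$ coordinates of every $j$-node queried in a trial are the first $j-1$ moves of the trial, so these moves must agree with $y$. The probability is at most $m^{1-n/2}$.
\end{itemize}
The total is at most $\poly\cdot m^{-n/2}\le\delta/2$, which proves the claim.

Split the stages into $n$ batches of $T/n$. If fewer than $n$ trials succeed, some batch has no success. This has probability at most $n(1-\delta/2)^{T/n}\le1/M$.
\end{proof}

\subsection{Averaging over the hidden nodes}

We keep the setting of Section \ref{s:hidden}. The \emph{blurred dynamic} follows best responses in the order $\sigma$, except that player $n$ draws a new uniform strategy at each visit to a hidden node. Let $\bar F$ be its transition matrix for one round. Form $\bar A$ and $\bar A'$ from $\bar F$ as $A$ and $A'$ were formed from $F_\sigma$. We write $\|\cdot\|_{\rm HS}$ for the Hilbert--Schmidt norm.

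\begin{lemma}\label{l:tame}
With $q$ as in Lemma \ref{l:many} and $G\in\{\bar A,\bar A'\}$, the variable
\[
\xi(G)=\sum_{j=1}^{2q-1}\tr G^j+\|G^q\|_{\rm HS}^2
\]
is tame.
\end{lemma}

\begin{proof}
A probe can simulate $2q$ rounds of the blurred dynamic with $\poly$ queries. For moves at $d$ distinct nodes, the product of the blurred transition probabilities equals the conditional probability, given $\FF$, that all these moves are best responses. Its mean under $\PP$ is $m^{-d}$. So under $\PP$ a blurred run from a uniform start is also distributed as a free play until its first revisit.

The trace $\tr\bar F^j$ is the sum over starts of the probability of returning after $j$ rounds. A return forces a revisit within $j+1$ rounds. By \eqref{e:revisit} and Lemma \ref{l:probe}, these traces are tame, uniformly in $j<2q$.

Next, $\|\bar F^q\|_{\rm HS}^2$ is the sum over starts of the probability that two runs from that start, independent given the game, agree at the end of round $q$. By Lemma \ref{l:probe}, it is tame if this event has probability at most $\poly/M$ under $\PP$ with a uniform start. By \eqref{e:revisit}, we may assume that the first run has no revisit in $q+1$ rounds.

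If the first run visits $d$ hidden nodes in $q$ rounds, the second copies it throughout these rounds with probability $m^{-d}$. Up to its first revisit, a blurred run has the same joint law with the hidden set as the true orbit. By Lemma \ref{l:many}, copying therefore contributes at most $1/M+m^{-n}=2/M$.

Otherwise the runs first differ at the last move of some round $t\le q$. If they agree at the end of round $q$, they share a node in round $q+1$. Stop the second run when, after the split, it first arrives at a node of the first run or at one of its own earlier nodes. Its move at the split has probability $1/m$. The moves of the first run and the later moves of the second are made at distinct nodes. So each outcome is at most as likely as it is for two free plays that share their letters before the split and are independent from then on.

For these free plays, consider a $j$-node of the second play after the split and any other $j$-node occurrence in either play. If both are in round $t+1$ and $j<n$, they differ in coordinate $n$ whenever the moves at the split differ. In every other case they use disjoint sets of letters and coincide with probability $m/M$. A union bound over $t$ and over pairs of nodes gives $\poly/M$. Since $0\le\bar A\le\bar F$ entrywise, $\xi(\bar A)$ is tame.

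Finally, let $Z_0=\sum_{t<2q}\one^{\mathsf T}\bar A^t\one_S$. This is at most the sum over starts of the probability that the blurred dynamic meets $V_R$ within $2q$ rounds, so it is tame by Lemma \ref{l:probe}. For $j<2q$, the matrix
\[
(\bar A')^j-\bar A^j=\sum_{t<j}\bar A^t\one_S\,M^{-1}\one^{\mathsf T}(\bar A')^{j-1-t}
\]
is nonnegative and its entries sum to at most $Z_0$. Its trace and its Hilbert--Schmidt norm are thus at most $Z_0$, and $\xi(\bar A')$ is tame too.
\end{proof}

\begin{lemma}\label{l:decay}
For every fixed $\alpha>0$ there is $C$ such that, for all $\ell\ge1$,
\[
\big\|\EE_R[g_\ell\mid\FF]\big\|_2\le(nm)^C\ell^{-\alpha}.
\]
\end{lemma}

\begin{proof}
Let $v$ be a hidden node. The matrices $A$ and $A'$ depend on $\br(v)$ through a term $f\,\one_{\{\br(v)\}}^{\mathsf T}$, where $f$ is the $\FF$-measurable indicator of the starts outside $R$ whose round visits $v$. This term has rank at most one, so both determinants in \eqref{e:det} are affine in $\one_{\{\br(v)\}}$. Averaging over one hidden node at a time gives
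\begin{equation}\label{e:avg}
z\,\EE_R[\Psi(z)\mid\FF]=M\big(\det(\Id-z\bar A)-\det(\Id-z\bar A')\big).
\end{equation}

We bound these determinants on the circle $|z|=e^{1/q}$ by the classical method of regularized determinants (see \cite{S}). Let $p(\zeta)=\sum_{j=1}^{2q-1}\zeta^j/j$ and $E(\zeta)=(1-\zeta)e^{p(\zeta)}$, so that $E'(\zeta)=-\zeta^{2q-1}e^{p(\zeta)}$. For $|\zeta|\le e^{1/q}$,
\[
|p(\zeta)|\le\sum_{j<2q}\frac{1+4j/q}{j}\le\log(2q)+9 .
\]
Integrating $E'$ gives $|E(\zeta)|\le1+e^9|\zeta|^{2q}$. Now let $G$ be substochastic, with eigenvalues $\mu_i$. Then $|\mu_i|\le1$, and $\sum_i|\mu_i|^{2q}\le\|G^q\|^2_{\rm HS}$ by Schur's inequality. For $|z|=e^{1/q}$ it follows that
\[
|\det(\Id-zG)|=\Big|\exp\Big(-\sum_{j<2q}\frac{z^j\tr G^j}{j}\Big)\prod_iE(z\mu_i)\Big|\le\exp\big(e^{11}\xi(G)\big).
\]
The variable $\Xi=e^{11}(\xi(\bar A)+\xi(\bar A'))$ is tame by Lemma \ref{l:tame}. Cauchy's estimate applied to \eqref{e:avg} gives $|\EE_R[g_\ell\mid\FF]|\le2Me^{\Xi-\ell/q}$. Hence
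\[
\big\|\EE_R[g_\ell\mid\FF]\big\|_2\le2Me^{-\ell/(2q)}+\|g_\ell\|_4\,\PP_R\big(\Xi>\ell/(2q)\big)^{1/4}.
\]
The second term is at most $\poly\cdot\ell^{-\alpha}$, by Lemma \ref{l:size} and Markov's inequality for a high enough moment of $\Xi$. If $\ell\ge4q\log(2M)$, the first term is at most $e^{-\ell/(4q)}\le\poly\cdot\ell^{-\alpha}$. Smaller values of $\ell$ are at most $\poly$, and for them the claim follows directly from Lemma \ref{l:size}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:joint}(a)]
A superscript $a$ marks the objects of the order $\sigma_a$. By \eqref{e:psi1},
\begin{equation}\label{e:expand}
M^r\,\EE_R\prod_aY_{\sigma_a}=\sum_{\ell_1,\dots,\ell_r\ge0}\EE_R\prod_ag^a_{\ell_a}.
\end{equation}
The term with all indices zero is $|S|^r$. In any other term, let $\ell=\ell_a$ be the largest index, and apply Section \ref{s:hidden} with $\sigma=\sigma_a$. (If $r=1$, add an arbitrary second order to define the hidden nodes.) The other factors are $\FF$-measurable. By Lemmas \ref{l:size} and \ref{l:decay} and H\"older's inequality, the term is at most
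\[
(nm)^{C}\ell^{-\alpha}\,(nm\ell)^{C'}
\]
in absolute value, where $C'$ does not depend on $\alpha$. At most $r(\ell+1)^{r-1}$ terms have largest index $\ell$. Choosing $\alpha$ large, we find an integer $C_1$ such that
\begin{equation}\label{e:tail}
\sum_{\max_a\ell_a=\ell}\Big|\EE_R\prod_ag^a_{\ell_a}\Big|\le(nm)^{C_1}\ell^{-2}\qquad(\ell\ge1).
\end{equation}
Summing over $\ell$ proves (a).
\end{proof}

\subsection{Short paths and cycles}\label{s:short}

From now on $m\le n$ and the orders are pairwise separated. Put $L=(nm)^{C_1+1}$. By \eqref{e:tail}, restricting \eqref{e:expand} to $\ell_1,\dots,\ell_r\le L$ changes it by at most $1/n$. We now evaluate the restricted sum.

A \emph{$\sigma$-loop} of length $\ell\ge1$ is a $\sigma$-play $x_0,\dots,x_\ell$ with $x_\ell=x_0$. In a \emph{random loop}, $x_0,\dots,x_{\ell-1}$ are independent and uniform.

A \emph{$\sigma$-path} of length $h\ge1$ is a $\sigma$-play $x_0,\dots,x_h$ with $x_h\in S$ and $x_{h-1}\ne x_h$. Its \emph{entry} is the last move that changes a strategy. Its \emph{nodes} are those at which the moves before the entry are made. For a \emph{random path}, choose $x_h\in S$ and the entering player uniformly, and then choose uniformly among the paths with these data. Its word consists of independent uniform letters, then one letter that disagrees with $x_h$, and then letters that agree with $x_h$. Consequently:
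\begin{quote}
$(*)$ The node $t\ge1$ moves before the entry contains $\min(t-1,n-1)$ independent uniform letters. If $t<n$, its distance from $x_h$ lies between $1$ and $t$.
\end{quote}

A loop or path is \emph{proper} if its nodes are distinct and lie outside $V_R$. It is \emph{realized} if it is proper and all its moves are best responses. Then $N_h$ counts the realized paths of length $h$, and each cycle of length $\ell$ outside $R$ corresponds to $\ell$ realized loops. For given $h$, $x_h$ and entering player, the number $d$ of moves before the entry is fixed, and there are $(m-1)m^d$ paths. So, for any property (invariant under rotation in the case of loops),
\begin{align}
\EE_R\#\{\text{realized paths of length $h$ with it}\}&=\nu\,\PP(\text{a random path is proper and has it}),\label{e:paths}\\
\EE_R\#\{\text{cycles of length $\ell$ outside $R$ with it}\}&=\ell^{-1}\PP(\text{a random loop is proper and has it}).\label{e:loops}
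\end{align}
Call a proper $\sigma_a$-path or $\sigma_a$-loop \emph{regular} if the following hold.
\begin{enumerate}
\item[(R1)] For $b\ne a$, any $n$ consecutive moves of any $\sigma_b$-play visit at most $5w$ of its nodes.
\item[(R2)] At most $w^3$ of its nodes are within distance $w^2$ of $R$. For a loop, none are.
\end{enumerate}

\begin{lemma}\label{l:regular}
A random path of length $1\le h\le L$, or a random loop of length $2\le\ell\le L$, is regular except with negligible probability.
\end{lemma}

\begin{proof}
Two nodes of one player in different rounds coincide with probability $m/M$. The nodes of a random loop are uniform, so all are at distance more than $w^2$ from $R$ except with negligible probability.

For a path we use $(*)$. The last $w$ nodes before the entry avoid $V_R$, because $R$ is spread. Each earlier node equals a given node with probability at most $m^{-w}$. A node more than $w^3$ moves before the entry is within distance $w^2$ of $R$ with probability at most $k\,\PP(\mathrm{Bin}(w^3,1/2)\le w^2)$. Union bounds give properness and (R2).

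For (R1), let $u$ and $u'$ be two of the nodes, with $u'$ coming more than $w$ moves after $u$. On a loop we measure along the shorter arc. Let $J$ be a $\sigma_b$-interval of $\lceil n/2\rceil$ players that contains the players of $u$ and $u'$. Let $I$ be the $w$ players who move directly after the player of $u$ in $\sigma_a$.

For $i\in I\setminus J$, the $i$th coordinates of $u$ and $u'$ occupy different positions of the word. On a loop this holds because the arc has at most $n\ell/2\le n(\ell-1)$ moves. The letter in $u$ is uniform; on a path this holds because it is overwritten before the entry. By separation, $u$ and $u'$ agree outside $J$ with probability at most $m^{-w/4}$. So, except with negligible probability, there is no such agreement for any $u,u',J$.

The nodes visited in $\lceil n/2\rceil$ consecutive moves of a $\sigma_b$-play agree outside the interval $J$ of the movers. Those that belong to our path or loop are therefore within $w$ moves of each other along it, and there are at most $2w+1$ of them. As $4w+2\le5w$, (R1) follows.
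\end{proof}

\begin{lemma}\label{l:escape}
Fix $b$. Condition $\PP_R$ on the realization of at most $r$ regular paths or loops of orders other than $\sigma_b$, and let $\Gamma$ be the set of their nodes. Let $u\in\Gamma$ have distance more than $w^2$ from $R$. Then the probability that the $\sigma_b$-dynamic from $u$ meets $V_R$ or revisits a node within $n(L+1)$ moves is negligible.
\end{lemma}

\begin{proof}
Suppose this first happens after $t$ moves, at the node $u'$. Either $u'\in V_R$, which forces $t>w^2$, or $u'$ was visited after $t'\le t-n$ moves. Fix $t$, and fix the element of $V_R$ or the time $t'$. Then $u'$ is known before the last $w^2$ moves are made, and it prescribes these moves. They are made at nodes that lie outside $V_R$ and were not visited before. By (R1), at most $5rw$ of these nodes lie in $\Gamma$. At each of the others, the prescribed move has conditional probability $1/m$. The total probability is at most $\poly\cdot m^{-(w^2-5rw)}$.
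\end{proof}

\begin{lemma}\label{l:paths}
Uniformly for $1\le h_1,\dots,h_r\le L$, we have $\EE_R\prod_aN^a_{h_a}=(1+o(1))\nu^r$.
\end{lemma}

\begin{proof}
By \eqref{e:paths} and Lemma \ref{l:regular}, the probability that an irregular path of length at most $L$ is realized is negligible. The factors are tame. By Cauchy--Schwarz, we may thus restrict any of the factors to regular paths, or remove this restriction, at negligible cost. By induction, it suffices to condition on regular paths of $\sigma_1,\dots,\sigma_{b-1}$ being realized and to show that $N^b_{h}$ has conditional mean $(1+o(1))\nu$. Let $\Gamma$ be the set of nodes of these paths.

The $\sigma_b$-paths that avoid $\Gamma$ contribute $\nu$ times the probability that a random path is proper and avoids $\Gamma$. By $(*)$, its nodes more than $w$ moves before the entry meet $\Gamma$ with negligible probability. Its other nodes are within distance $w$ of $R$, and by (R2) the set $\Gamma$ has at most $rw^3$ such nodes. To meet one of them, the entering player must be among the $w$ successors of that node's player. This has probability at most $rw^4/n=o(1)$. So these paths contribute $(1-o(1))\nu$.

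Split any other proper $\sigma_b$-path at its first node $u\in\Gamma$. The part from $u$ onwards, together with $h$, determines the number $d$ of moves before $u$. There are $m^{d+1}$ choices of a start and $d$ moves that arrive at $u$. Each admissible choice is realized with probability $m^{-d}$, independently of the later part. So these paths contribute at most
\[
m\sum_{u\in\Gamma}\PP(\text{the $\sigma_b$-dynamic from $u$ meets $V_R$ within $nL$ moves}),
\]
with probabilities taken under the conditioning. By (R2) and Lemma \ref{l:escape}, this is at most $mrw^3+o(1)=o(\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:joint}(b)]
For a power series in $z_1,\dots,z_r$, let $\mathcal T$ denote the sum of the coefficients of the monomials whose exponents are all at most $L$. We must evaluate $\EE_R\,\mathcal T\prod_a\Psi^a(z_a)$.

Sort the cycles outside $R$ of length at most $L$ into types $\theta$, each with a length $\ell_\theta$ and a weight $y_\theta$. The PSNEs outside $R$ are cycles of every order. They form one type, with $\ell_\theta=1$ and $y_\theta=\prod_a(1-z_a)-1$. For each $a$ and each $2\le\ell\le L$, the $\sigma_a$-cycles of length $\ell$ form a type, with $\ell_\theta=\ell$ and $y_\theta=-z_a^\ell$. Up to monomials that $\mathcal T$ ignores, $\prod_aD^a(z_a)$ is the product of $1+y_\theta$ over all these cycles.

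Expanding, we write $\mathcal T\prod_a\Psi^a(z_a)$ as a sum over \emph{configurations}. A configuration consists of one realized path of length at most $L$ for each order and a set of cycles of total length at most $rL$. (A path of length zero is an element of $S$ and has no nodes.) The absolute values of the terms sum to at most the tame variable $\prod_aW^a_L$.

In a configuration, a cycle is node-disjoint from the path and the other cycles of its own order. For a PSNE this applies to every order. By \eqref{e:loops} and Lemmas \ref{l:regular} and \ref{l:escape}, it is negligibly likely that a $\sigma_a$-cycle of length between $2$ and $L$ shares a node with a realized path or cycle of length at most $L$ of another order. By Cauchy--Schwarz, at negligible cost we may keep only the configurations whose cycles are node-disjoint from each other and from the paths.

Condition on the $r$ paths being realized. The expected number of such sets of cycles, with $j_\theta$ cycles of type $\theta$, equals
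\[
\prod_\theta\frac{\ell_\theta^{-j_\theta}}{j_\theta!}
\]
times the probability that independent random loops of these types are proper, mutually disjoint and disjoint from the paths. That probability is at least $1-\poly/M$. If $|y_\theta|$ denotes the sum of the absolute values of the coefficients of $y_\theta$, then
\[
\sum_{(j_\theta)}\prod_\theta\frac{(|y_\theta|/\ell_\theta)^{j_\theta}}{j_\theta!}\le e^{2^r}L^r .
\]
The number of $r$-tuples of realized paths is tame, so we may replace the probability by $1$ at negligible cost. The sum over cycles then becomes $\exp(\sum_\theta y_\theta/\ell_\theta)$. Up to ignored monomials, this equals $H(z)\prod_a(1-z_a)$, where
\[
H(z)=\exp\Big(\prod_a(1-z_a)-1+\sum_az_a\Big)=\sum_{i_1,\dots,i_r\ge0}H_{i_1,\dots,i_r}z_1^{i_1}\cdots z_r^{i_r}.
\]
For any series $\Phi$, the sum $\mathcal T\big(\Phi\prod_a(1-z_a)\big)$ telescopes to the coefficient of $z_1^L\cdots z_r^L$ in $\Phi$. We conclude that
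\[
M^r\,\EE_R\prod_aY_{\sigma_a}=\sum_{0\le i_1,\dots,i_r\le L}H_{i_1,\dots,i_r}\;\EE_R\prod_aN^a_{L-i_a}+o(1).
\]
By Lemma \ref{l:paths}, the expectation on the right is $(1+o(1))\nu^r$ uniformly when all $i_a<L$. It is $O(\nu^r)$ in the remaining cases, because $N^a_0=|S|\le\nu$. The function $H$ is entire and does not depend on $n$ or $m$, so its coefficients are absolutely summable. The right side is therefore $(H(1,\dots,1)+o(1))\nu^r$. Since $H(1,\dots,1)=e^{r-1}$, the theorem follows.
\end{proof}

\end{document}
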